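\documentclass{article}

\usepackage[letterpaper,top=2cm,bottom=2cm,left=3cm,right=3cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsfonts,amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage[colorlinks=true, allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\newcommand{\SO}{\mathrm{SO}(3)}
\newcommand{\M}{\mathcal{M}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\Pt}{\mathcal{P}}
\newcommand{\Qr}{\operatorname{Qr}}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title{A Short Convergence Proof for Block Stochastic Riemannian Subgradient Methods in Cryo-EM Orientation Determination}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The orientations of Cryo-EM images can be estimated from common lines by minimizing a sum of unsquared residuals over rotations. Zhang, Gou, Liu, Wang and Ye introduced a block stochastic Riemannian subgradient method for this problem, and their main theorem bounds its iteration complexity by $\mathcal{O}(\varepsilon^{-4})$. In this paper, we prove that theorem in about one page of matrix algebra, without quoting any result from optimization theory. Since all feasible points have the same norm, the change of the Moreau envelope is bounded by a linear function of the step, whose mean can be estimated directly. The error of the QR step is controlled by comparing a triangular matrix with its inverse transpose. The argument treats all variants of the method at once and gives explicit constants on a wider range of envelope parameters.
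\end{abstract}

\section{Introduction}

Cryogenic electron microscopy (Cryo-EM) produces many noisy two-dimensional projections of a molecule, each taken from an unknown direction. These directions have to be estimated before a three-dimensional map can be computed. The Fourier transforms of any two projections agree along a line, and each such common line ties two of the unknown rotations together \citep{singer2011three}. Because many common lines are detected wrongly, \citet{wang2013orientation} fit the rotations by least unsquared deviations (LUD).

\citet{zhang2024orientation} solve the LUD problem by a stochastic version of the ReSync algorithm of \citet{liu2023resync}. An iteration samples some pairs of images, moves along the tangent part of their subgradients, and returns to the rotation group by a QR factorization. Their Theorem~1 states that after $T$ iterations the expected square of a stationarity measure is $\mathcal{O}(1/\sqrt{T+1})$. This paper gives a simpler proof of that theorem.

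\textbf{Related work.} \citet{davis2019stochastic} analyze stochastic subgradient methods by using the Moreau envelope as a Lyapunov function and testing its next value at the current proximal point. We keep this scheme. The closest earlier analysis is that of \citet{li2021weakly}, which \citet{zhang2024orientation} follow. It carries the scheme to the Stiefel manifold through a Riemannian subgradient inequality for weakly convex functions and a nonexpansiveness property of the polar retraction; other retractions are handled in a separate extension. \citet{davis2020proximally} cover proximally smooth sets, using a three-point inequality and local approximations of the constraint set. \citet{cheung2024randomized} analyze column-block updates with a further subgradient inequality and an adaptive metric. As for the retraction, \citet{boumal2019global} bound its error by $b\|\xi\|_F^2$ for a step $\xi$, with a constant $b$ obtained from compactness. \citet[Lemma~A.3]{jiang2017vector} obtain $b=\sqrt{10}/2$ for QR by differentiating the factorization, and this is still the value used by \citet{xu2026retraction}. Related inequalities for the distance of a Cholesky factor from the identity are studied by \citet{edelman1995parlett}.

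\textbf{Motivations.} The proof of \citet{zhang2024orientation} imports two results, the Riemannian subgradient inequality and the second-order boundedness of retractions. It combines them in a recursion for the squared distance to a proximal point, so the retraction error ends up inside a square. This is a delicate place: in the first chain of inequalities proving their Proposition~1, splitting the square doubles the leading squared distance, and that term is absent from the next line. The final bound also involves constants that are never determined. For an objective as concrete as a sum of norms, one would like a direct calculation.

\textbf{Main contributions.} We give such a calculation. It differs from the earlier proofs in the following ways.
\begin{itemize}
    \item One inner product replaces the squared-distance recursion. Hence there are no cross terms and no separate second-moment term, and no nonexpansiveness of the retraction, exact or approximate, is needed.
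    \item The QR error is bounded with $b=1$ by an entrywise comparison, without derivatives or compactness.
    \item The mean of the inner product is estimated from the residuals themselves. Weak convexity, Lipschitz constants, subdifferential calculus and optimality conditions are not used, and the resulting constants are explicit.
\end{itemize}
Some ingredients are familiar. Trading squared distances for inner products on a sphere is also what underlies the relaxations of \citet{singer2011three}. Pairing a retraction error with a fixed matrix appears in \citet[Eq.~(3.3)]{jiang2017vector}. Our identity \eqref{eq:tangent} is the $\SO$ form of the identity behind Theorem~1 of \citet{li2021weakly}.

\section{Problem formulation}

Let $K\ge2$ be the number of images and $[K]=\{1,\dots,K\}$. For $i\ne j$, the common line of images $i$ and $j$ is recorded by unit vectors $c_{ij},c_{ji}\in\mathbb{R}^3$. Nothing is assumed about their accuracy. We stack the rotations $X_1,\dots,X_K$ into a matrix $X\in\mathbb{R}^{3K\times3}$ and write $\M=\SO^K$. The trace inner product is $\langle\cdot,\cdot\rangle$, its norm is $\|\cdot\|_F$, and $\|\cdot\|_2$ is the Euclidean or spectral norm. Every $X\in\M$ has $\|X\|_F^2=3K$.

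\textbf{LUD formulation.} The problem is
\begin{equation}\label{eq:lud}
    \min_{X\in\M}\ f(X)=\sum_{i\ne j}\|r_{ij}(X)\|_2,
    \qquad r_{ij}(X)=X_ic_{ij}-X_jc_{ji}.
\end{equation}
Sums over $i\neq j$ always run over ordered pairs.

\section{Algorithms}\label{sec:algo}

This section recalls the methods of \citet{zhang2024orientation} in a common notation.

\subsection{Riemannian subgradient method}

At the current point $X$, put $u_{ij}=r_{ij}(X)/\|r_{ij}(X)\|_2$. If the residual is zero, take for $u_{ij}=-u_{ji}$ any vector of the unit ball, for instance $0$, fixed before the next sample is drawn. In both cases,
\begin{equation}\label{eq:u}
    u_{ji}=-u_{ij},\qquad \|u_{ij}\|_2\le1,\qquad u_{ij}^\top r_{ij}(X)=\|r_{ij}(X)\|_2 .
\end{equation}
The orthogonal projection onto the tangent space $\{\xi: R^\top\xi\text{ is skew-symmetric}\}$ at $R\in\SO$ is
\[
    \Pt_R(Z)=\tfrac12R\,(R^\top Z-Z^\top R).
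\]
For invertible $Z$, let $\Qr(Z)$ be the orthogonal factor in $Z=QU$, where $U$ is upper triangular with positive diagonal. Starting from any $X^0\in\M$, iteration $t$ computes the $u_{ij}$ at $X^t$, selects sets $\N_i\subseteq[K]\setminus\{i\}$, and sets
\begin{equation}\label{eq:update}
    X_i^{t+1}=\Qr\big(X_i^t-\mu_tg_i\big),\qquad
    g_i=\sum_{j\in\N_i}\Pt_{X_i^t}\big(u_{ij}c_{ij}^\top\big),\qquad i\in[K].
\end{equation}
The step sizes $\mu_t>0$ are deterministic. A block with $\N_i=\emptyset$ stays where it is. ReSync is the case $\N_i=[K]\setminus\{i\}$.

\subsection{Stochastic ReSync algorithms}

The stochastic variants draw the sets $\N_i$ afresh in each iteration. We only need numbers $q>0$ and $B$ such that
\begin{equation}\label{eq:sampling}
    \Pr\big(j\in\N_i\mid\text{previous iterations}\big)=q\quad\text{for all }i\ne j,
    \qquad |\N_i|\le B\quad\text{for all }i.
\end{equation}
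Algorithm~2 of \citet{zhang2024orientation} draws uniform subsets $\mathcal{D},\mathcal{S}\subseteq[K]$ of sizes $\rho_1K$ and $\rho_2K$. It uses $\N_i=\mathcal{S}\setminus\{i\}$ for $i\in\mathcal{D}$ and $\N_i=\emptyset$ otherwise. Their appendix uses a random partition instead. All of these satisfy \eqref{eq:sampling}:
\begin{itemize}
    \item Independent $\mathcal{D}$ and $\mathcal{S}$, which includes ReSync, ReSync-SGD ($\rho_1=1$) and ReSync-BCD ($\rho_2=1$): $q=\rho_1\rho_2$ and $B=\rho_2K$.
    \item ReSync-BSGD, where $\mathcal{D}=\mathcal{S}$ has size $\rho K\ge2$: $q=\rho(\rho K-1)/(K-1)$ and $B=\rho K$.
    \item A uniform partition into groups of size $1/\rho\ge2$, where $\N_i$ is the rest of the group of $i$: $q=(1/\rho-1)/(K-1)$ and $B=1/\rho$.
\end{itemize}

\section{Convergence analysis}\label{sec:convergence}

For $\lambda>0$, the Moreau envelope of problem \eqref{eq:lud} is
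\begin{equation}\label{eq:envelope}
    f_\lambda(X)=\min_{Y\in\M}\Big\{f(Y)+\frac1{2\lambda}\|Y-X\|_F^2\Big\},\qquad X\in\M .
\end{equation}
The minimizers form a nonempty compact set $P_{\lambda f}(X)$, and the stationarity measure is
\[
    \Theta(X)=\lambda^{-1}\max_{Y\in P_{\lambda f}(X)}\|Y-X\|_F .
\]
Taking the maximum makes our bounds valid for every choice of proximal point, so uniqueness need not be discussed. A small value of $\Theta(X)$ means that $X$ is close to a point with a small Riemannian subgradient \citep[Section~4.1]{li2021weakly}. This explains the measure but plays no part in the proof.

\begin{theorem}\label{thm:main}
Let the iterates \eqref{eq:update} be generated under \eqref{eq:sampling}. Fix $0<\lambda<1/(K-1)$ and put
\[
    \kappa=\frac q4\big(1-(K-1)\lambda\big),\qquad
    c_1=\frac2\kappa,\qquad c_2=\frac{2\sqrt3\,KB^2}{\kappa\lambda}.
\]
If $T\ge1$, $\mu_t=1/\sqrt{T+1}$, and $\overline t$ is drawn uniformly from $\{1,\dots,T\}$ independently of the iterates, then
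\begin{equation}\label{eq:main}
    \E\big[\Theta^2(X^{\overline t})\big]\le\frac{c_1\big(f_\lambda(X^0)-\min f_\lambda\big)+c_2}{\sqrt{T+1}} .
\end{equation}
Consequently, $\mathcal{O}(\varepsilon^{-4})$ iterations suffice for $\E[\Theta(X^{\overline t})]\le\varepsilon$.
\end{theorem}

Appendix~\ref{app:proof} contains the complete proof.

This is Theorem~1 of \citet{zhang2024orientation} with explicit constants. We have made two of their conventions precise. The feasible set, which they denote by $\mathrm{Stiefel}(3K,3)$, is $\M$; and at a zero residual the two blocks use opposite vectors, as they do in every subgradient of $f$. Appendix~\ref{app:compare} shows that the statement is false without these conventions, and that \eqref{eq:main} implies the bound with the original constants.

\section{Conclusion and Limitations}

The complexity bound for stochastic ReSync follows from three elementary facts: rotations have a fixed norm, the triangular factor of a tangent step is the identity up to second order, and the symmetric part of a rotation by $\theta$ is within $1-\cos\theta$ of the identity. The sampling scheme enters only through the two numbers $q$ and $B$.

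We have not improved the exponent in $\mathcal{O}(\varepsilon^{-4})$. Like the original theorem, ours concerns stationarity and says nothing about recovery of the true orientations. It does not cover the norm-constrained variant ReSync-norm, or schemes that go through one shuffled list over several successive iterations, since the latter violate \eqref{eq:sampling}.

\appendix

\section{Proof of Theorem \ref{thm:main}}\label{app:proof}

We first bound the error of the QR step, then estimate one iteration, and finally sum.

\begin{lemma}\label{lem:qr}
If $R\in\SO$ and $R^\top\xi$ is skew-symmetric, then $Q=\Qr(R+\xi)$ lies in $\SO$ and
\[
    \|R+\xi-Q\|_F\le\|\xi\|_F^2 .
\]
\end{lemma}

\begin{proof}
Since $\det(R+\xi)=\det(I+R^\top\xi)=1+\frac12\|\xi\|_F^2>0$, we have $R+\xi=QU$ with $Q\in\SO$. Skew-symmetry gives $U^\top U=I+\xi^\top\xi$, so
\[
    \|U^{-1}\|_2\le1\qquad\text{and}\qquad U-U^{-\top}=U^{-\top}\xi^\top\xi .
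\]
Compare $U-I$ with $U-U^{-\top}$, noting that $U^{-\top}$ is lower triangular. Above the diagonal they agree. Below it, $U-I$ vanishes. On it, $|d-1|\le|d-1/d|$ for each diagonal entry $d>0$ of $U$. Therefore
\[
    \|R+\xi-Q\|_F=\|U-I\|_F\le\|U-U^{-\top}\|_F\le\|\xi^\top\xi\|_F\le\|\xi\|_F^2 .\qedhere
\]
\end{proof}

Let $\E_t$ denote expectation conditional on the iterations that produced $X^t$.

\begin{proposition}\label{prop:step}
For every $t\ge0$,
\begin{equation}\label{eq:step}
    \E_t\big[f_\lambda(X^{t+1})\big]\le f_\lambda(X^t)-\kappa\mu_t\Theta^2(X^t)+\frac{\sqrt3\,KB^2}{\lambda}\,\mu_t^2 .
\end{equation}
\end{proposition}

\begin{proof}
Write $X=X^t$, $X^+=X^{t+1}$, $\mu=\mu_t$ and $\Theta=\Theta(X)$. Before the sample is drawn, fix $Y\in P_{\lambda f}(X)$ with $\|Y-X\|_F=\lambda\Theta$. The point $Y$ is optimal in \eqref{eq:envelope} for $X$ and feasible for $X^+$. Because $\|X^+\|_F=\|X\|_F$,
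\begin{equation}\label{eq:linear}
\begin{aligned}
    \lambda\big(f_\lambda(X^+)-f_\lambda(X)\big)
    &\le\tfrac12\|Y-X^+\|_F^2-\tfrac12\|Y-X\|_F^2\\
    &=\langle X-X^+,Y\rangle
    \ \le\ \mu\sum_i\langle g_i,Y_i\rangle+\sqrt3\,KB^2\mu^2 .
\end{aligned}
\end{equation}
The last step is Lemma~\ref{lem:qr} with $\xi=-\mu g_i$, together with $\|g_i\|_F\le B$ and $\|Y_i\|_F=\sqrt3$.

It remains to average the sum. The matrix $W_i=X_i^\top Y_i$ is a rotation by some angle $\theta_i$, and the definition of $\Pt$ reads
\begin{equation}\label{eq:tangent}
    \Pt_{X_i}(Y_i)=Y_i-X_i+X_iH_i,\qquad H_i=I-\tfrac12(W_i+W_i^\top).
\end{equation}
The symmetric matrix $H_i$ has eigenvalues $0$, $1-\cos\theta_i$, $1-\cos\theta_i$ and trace $3-\langle X_i,Y_i\rangle=\frac12\|Y_i-X_i\|_F^2$. Hence $\|H_i\|_2=\frac14\|Y_i-X_i\|_F^2$, and
\begin{align*}
    \frac1q\,\E_t\sum_i\langle g_i,Y_i\rangle
    &=\sum_{i\ne j}u_{ij}^\top\,\Pt_{X_i}(Y_i)\,c_{ij}\\
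    &=\frac12\sum_{i\ne j}u_{ij}^\top\big(r_{ij}(Y)-r_{ij}(X)\big)+\sum_{i\ne j}u_{ij}^\top X_iH_ic_{ij}\\
    &\le\frac12\big(f(Y)-f(X)\big)+\frac{K-1}4\,\|Y-X\|_F^2\\
    &\le-\frac\lambda4\,\Theta^2+\frac{K-1}4\,\lambda^2\Theta^2\ =\ -\frac{\lambda\kappa}q\,\Theta^2 .
\end{align*}
The first line uses \eqref{eq:sampling} and the self-adjointness of $\Pt_{X_i}$. The second uses \eqref{eq:tangent} and pairs $(i,j)$ with $(j,i)$ through $u_{ji}=-u_{ij}$. The third follows from \eqref{eq:u} and the Cauchy--Schwarz inequality. The fourth holds because $f(Y)+\frac\lambda2\Theta^2=f_\lambda(X)\le f(X)$. Taking $\E_t$ in \eqref{eq:linear} and dividing by $\lambda$ gives \eqref{eq:step}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Let $\Delta=f_\lambda(X^0)-\min f_\lambda$. Take expectations in \eqref{eq:step} and add over $t=0,\dots,T$; the iterate $X^{T+1}$ is needed only for this purpose. With $\mu_t=1/\sqrt{T+1}$ we get
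\[
    \frac\kappa{\sqrt{T+1}}\sum_{t=0}^T\E\big[\Theta^2(X^t)\big]\le\Delta+\frac{\sqrt3\,KB^2}\lambda .
\]
The sum is at least $T\,\E[\Theta^2(X^{\overline t})]$, and $T\ge(T+1)/2$. This proves \eqref{eq:main}. Once $T+1\ge(c_1\Delta+c_2)^2\varepsilon^{-4}$, it follows that $\E[\Theta(X^{\overline t})]\le\big(\E[\Theta^2(X^{\overline t})]\big)^{1/2}\le\varepsilon$.
\end{proof}

\section{Comparison with the original statement}\label{app:compare}

This appendix is not used in the proof. It checks that nothing in Theorem~1 of \citet{zhang2024orientation} has been lost.

\textbf{Constants.} The original analysis assumes $\lambda<c/(L+\tau)$ and has $B=1/\rho\ge2$. The constants in its Eq.~(23) are
\[
    \tilde c_1=\frac1{c^2-\lambda(L+\tau)},\qquad \tilde c_2=\frac{K(b^2B^4+B^2)}\lambda .
\]
Here $\tau\ge0$ is a weak convexity modulus and $L$ is a Lipschitz constant of $f$ on an open convex set containing $\M$. The number $b$ is any valid second-order constant for the retraction, so we may take $b\ge1$. The constant $c$ is not specified. Its role is to be the ratio of the mean direction to a Riemannian subgradient of $f$, and this ratio is $q/2$, because the subgradients of $f$ have blocks $2\sum_{j\neq i}u_{ij}c_{ij}^\top$.

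The four diagonal rotations sum to zero, so the convex set above contains a neighborhood of $0$. Comparing $f$ at $0$ and at $(sI,0,\dots,0)$ for small $s>0$ gives $L\ge2(K-1)/\sqrt3>K-1$. Thus our range of $\lambda$ strictly contains the original one for every $c\le1$.

For $0<c\le q/2$ we have $c^2-\lambda(L+\tau)\le\kappa$, so $1/\kappa\le\tilde c_1$ whenever $\tilde c_1$ is positive. Testing \eqref{eq:envelope} at a minimizer of $f$, and using $\min f_\lambda=\min_{\M} f$ and $\|Y-X\|_F^2\le12K$ on $\M$, gives $\Delta\le6K/\lambda$. Since $6+2\sqrt3B^2\le B^4+B^2$ for $B\ge2$,
\[
    c_1\Delta+c_2\le\frac1\kappa\Big(\Delta+\frac{K(6+2\sqrt3B^2)}\lambda\Big)\le\tilde c_1(\Delta+\tilde c_2).
\]
The right side is the numerator that the final summation in the original proof produces. The printed theorem omits the factor $\tilde c_1$ in front of $\tilde c_2$. That form follows as well after enlarging $b$, independently of $T$ and $X^0$.

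\textbf{The feasible set.} Matrices with $Y^\top Y=I$ have norm $\sqrt3$, whereas the iterates have norm $\sqrt{3K}$. An envelope over the literal Stiefel manifold would therefore force $\Theta\ge(\sqrt{3K}-\sqrt3)/\lambda$ at every iterate.

Rescaling to $Y^\top Y=KI$ does not help. Let $K=3$, all $c_{ij}=e_1$, $X_1=X_2=I$, $X_3=\operatorname{diag}(-1,-1,1)$ and $u_{12}=0$. Every $g_i$ vanishes, so the algorithm stays at $X$. Multiplying the first columns of the three blocks by $s$, $s$ and $\sqrt{3-2s^2}$ preserves $Y^\top Y=3I$ and gives $f=4(s+\sqrt{3-2s^2})$. Its derivative at $s=1$ is $-4$, so $\Theta(X)$ would be positive for every $\lambda$.

\textbf{Zero residuals.} Read literally, Eq.~(6) of \citet{zhang2024orientation} allows unrelated choices of $u_{ij}$ and $u_{ji}$ when $r_{ij}=0$. Let $K=4$, all $c_{ij}=e_1$, $X_1=X_2=I$, and let $X_3=X_4$ be the rotation by $\theta=2\pi/3$ about $e_3$. Choose $u_{12}=u_{21}=e_2$ and $u_{34}=u_{43}=(\sqrt3/2,1/2,0)^\top$. Then $\sum_{j\ne i}u_{ij}=\sqrt3X_ie_1$ for each $i$, so ReSync has $g_i=0$ and stays at $X$. But $f=16\sin(\theta/2)$ has nonzero derivative at $\theta=2\pi/3$, so $\Theta(X)>0$ for every $\lambda$. The condition $u_{ji}=-u_{ij}$ therefore cannot be dropped.

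\end{document}
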